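# Near-Tight PAC-MDP Bounds for Count-Based Exploration Bonuses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agents that plan in the empirical model of a discounted MDP after adding a bonus $f(n)$ to each state-action pair tried $n$ times. Kolter and Ng (2009) showed that a fixed bonus of order $n^{-p}$, with $p>1/2$, fails at some accuracy. We ask which bonuses succeed at a given accuracy $\epsilon$, and at what cost. We treat nonincreasing bonuses that tend to zero and are capped at the horizon $H=1/(1-\gamma)$, with $S$ states, $A\ge2$ actions, $\epsilon\le1$, and $S,H$ larger than an absolute constant. We locate the curve below which the agent can err forever, up to constants and an iterated logarithm. Above this curve, for $\epsilon$ below an explicit inverse polynomial, we determine the sample complexity up to logarithmic factors and a constant factor in $\epsilon$. With the best tuning, it is $\tilde\Theta(SAH^4/\epsilon^2)$ for the $1/\sqrt n$ bonus of MBIE-EB, $\tilde\Theta(SAH^3/\epsilon^2)$ for the $1/n$ bonus of BEB, and $\tilde\Theta(SAH^5/\epsilon^3)$ for the threshold bonus of $R_{\max}$. Every bonus in the class that succeeds at all accuracies has sample complexity $\Omega(SAH^4/\epsilon^2)$, a factor $H$ above the minimax rate.

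## 1. Introduction

One of the simplest ways to make a reinforcement learning agent explore is to pay it for trying unfamiliar actions. The designer then has to decide how quickly the payment should shrink with the number of trials $n$. MBIE-EB pays $\beta/\sqrt n$. The Bayesian Exploration Bonus (BEB) of Kolter and Ng (2009) pays about $\beta/n$. $R_{\max}$ pays the largest possible amount up to a threshold and nothing afterwards.

Kolter and Ng proved that a bonus bounded by $\beta/n^p$, with $p>1/2$, can leave the agent suboptimal forever, and concluded that BEB is too greedy to be PAC-MDP. In their theorem the accuracy is chosen after the bonus. The theorem therefore leaves open how large a bonus must be for a prescribed accuracy. It also does not say what a larger bonus costs.

We answer both questions for bonuses that depend only on the count, decrease to zero, and are capped at $H$, when $S$ and $H$ are large and $\epsilon\le1$. One family of MDPs shows that the agent can fail if the bonus drops below an explicit curve at even one count. A second family shows that the sample complexity grows with the largest value of $nf(n)$ reached before $f$ falls to order $\epsilon/H$. An upper bound shows that both constructions are nearly tight, the second for small $\epsilon$. In that regime the best sample complexity of $\beta/n^p$ changes form at $p=1/2$ and $p=1$, the two exponents that Kolter and Ng compared. When the bonus may not depend on $\epsilon$, their impossibility result extends to order $\sqrt{\log\log n/n}$ and no further. The bonuses that escape it all lose a factor of $H$.

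Section 2 defines the setting and reviews earlier work. Section 3 states the results, Section 4 proves them, and Section 5 concludes. The technical lemmas are proved in the appendix.

## 2. Preliminaries

An MDP has $S$ states, $A$ actions, unknown transition probabilities $P$, known rewards $R(s,a)\in[0,1]$, and a discount factor $\gamma$. We write $H=1/(1-\gamma)$. The agent follows one trajectory $s_1,a_1,s_2,\dots$ without resets. For a function $V$ on states, $P_{s,a}V$ and $\mathrm{Var}_{s,a}V$ denote its mean and variance under $P(\cdot|s,a)$. The optimal value function satisfies

$$V^\star(s)=\max_a\{R(s,a)+\gamma P_{s,a}V^\star\}.$$

### 2.1. Count-Based Exploration Bonuses

A *bonus* is a nonincreasing function $f:\{0,1,\dots\}\to[0,H]$ with $f(0)=H$ and $f(n)\to0$. It may depend on $S$, $A$, $H$, and the desired accuracy and confidence.

Let $n_t(s,a)$ count the trials of $(s,a)$ before time $t$. Let $\hat P_{s,a}$ be the empirical distribution of their outcomes, taken to be a self-loop if there are none. The agent solves

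$$\tilde Q_t(s,a)=R(s,a)+f(n_t(s,a))+\gamma\hat P_{s,a}\tilde V_t,\qquad \tilde V_t(s)=\min\Big\{B,\ \max_a\tilde Q_t(s,a)\Big\},\tag{1}$$

and takes an action maximizing $\tilde Q_t(s_t,\cdot)$, with any rule for breaking ties. By contraction, (1) has a unique solution, and $0\le\tilde V_t\le B$.

The ceiling $B$ may be any number in $[H,H^2+H]$. The choice $B=H$ is the usual clipping of values. The choice $B=H^2+H$ never binds, and gives the unclipped rule used by BEB and MBIE-EB. Kolter and Ng also cap the bonus at $H$ in their analysis.

We compare all bonuses within the common rule (1), which uses no prior counts and never stops updating its model. The original algorithms differ from one another in these two details.

### 2.2. PAC-MDP Reinforcement Learning

Let $\mathcal F_t$ be the history up to and including $s_t$, and let

$$V^{\mathcal A_t}(s_t)=E\Big[\sum_{k\ge0}\gamma^kR(s_{t+k},a_{t+k})\,\Big|\,\mathcal F_t\Big].$$

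Following Kakade (2003), time $t$ is an *$\epsilon$-mistake* if $V^{\mathcal A_t}(s_t)<V^\star(s_t)-\epsilon$. The *sample complexity* $m_f(\epsilon,\delta)$ is the least $m$ such that, in every MDP of the given size and from every start state, the agent makes at most $m$ such mistakes with probability at least $1-\delta$. It is infinite if there is no such $m$.

The classical bound for $R_{\max}$ and MBIE-EB is $\tilde O(S^2AH^6/\epsilon^3)$ (Brafman & Tennenholtz, 2002; Kakade, 2003; Strehl & Littman, 2008). Lattimore and Hutter (2012) proved that every algorithm needs $\Omega(SAH^3/\epsilon^2)$ steps. Zhang, Zhou and Ji (2021) matched this rate for inverse-polynomially small $\epsilon$, using variance estimates.

The closest work to ours is that of Lee and Oh (2025). They showed that a tuned $1/n$ bonus attains the minimax rate in episodic MDPs for small $\epsilon$, although it is only approximately optimistic. The observation that $1/n$ can suffice is theirs, and our upper bound adapts their *quasi-optimism* argument to general bonuses and a single discounted trajectory. Our main contribution is the lower bounds.

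Lower bounds specific to optimistic algorithms are known for gap-dependent regret (Simchowitz & Jamieson, 2019; Dann et al., 2021). We know of no earlier PAC-MDP lower bound that exceeds the minimax rate for every tuning of the MBIE-EB or $R_{\max}$ bonus. Iterated-logarithm bonuses are familiar from bandits and from uniform-PAC learning (Jamieson et al., 2014; Dann et al., 2017).

## 3. A Critical Bonus and Theoretical Results

Throughout the paper, $A\ge2$, $0<\epsilon\le1$, $0<\delta\le1/4$, and $S$ and $H$ exceed a sufficiently large absolute constant. We have not optimized constants. Put $L=\log(S/\delta)$ and $L_n=L+\log\log(3n)$, and define

$$\varphi_\epsilon(n)=\min\Big\{H,\ H\sqrt{\tfrac Ln},\ \frac{H^2L}{\epsilon n}\Big\},\qquad \varphi^+_\epsilon(n)=\min\Big\{H,\ H\sqrt{\tfrac{L_n}n},\ \frac{H^2L}{\epsilon n}\Big\}.$$

The curve $\varphi_\epsilon$ decays at the rate of MBIE-EB until $n=H^2L/\epsilon^2$, and at the rate of BEB afterwards. Our first theorem says that the bonus must keep up with this curve until the curve falls to order $\epsilon/H$.

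**Theorem 1.** *Let $c_1=2^{-22}$.*

*(a) If $f(n)+\epsilon/H\le c_1\varphi_\epsilon(n)$ for some $n\ge1$, then there is an MDP in which, with probability greater than $\delta$, the agent makes infinitely many $\epsilon$-mistakes.*

*(b) If $f(n)\le\frac H8\sqrt{\log\log n/n}$ for all large $n$, then the same conclusion holds for some $\epsilon>0$.*

Part (b) extends Theorem 2 of Kolter and Ng to $p=1/2$ and slightly beyond. Their statement also allows bonuses that depend on more than the count, which ours does not.

The cost of a bonus is governed by the largest rectangle of height at least $u$ under its graph,

$$\Psi_f(u)=\max\{nf(n):f(n)\ge u\}.$$

**Theorem 2.** *Every bonus $f$ satisfies*

$$m_f(\epsilon,\delta)=\Omega\Big(\frac{SAH}{\epsilon}\,\Psi_f\big(400\epsilon/H\big)\Big).$$

The next theorem limits how far either result can be improved. Here $\tilde O$ hides powers of the logarithms of $S,A,H,1/\epsilon,1/\delta$ and $\Psi_f$.

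**Theorem 3.** *Suppose that for every $n\ge1$, either $f(n)=H$ or $f(n)+\epsilon/H\ge512\,\varphi^+_\epsilon(n)$. Then*

$$m_f(\epsilon,\delta)=\tilde O\Big(\frac{SAH}{\epsilon}\Big[\Psi_f\big(\epsilon/(16H)\big)+(S+H)B\Big]\Big).$$

*The second term in the brackets can be dropped when*

$$\epsilon\le\frac{H^2}{(S+H)B}.\tag{2}$$

With clipping at $H$, condition (2) reads $\epsilon\le H/(S+H)$. Without clipping, it holds for $\epsilon\le1/(2(S+H))$. In this range the three theorems settle every power law.

**Corollary 4.** *Assume (2), fix $p>0$, and let $f(n)=\min\{H,\beta/n^p\}$. With constants and logarithmic powers depending on $p$,*

$$\inf_\beta m_f(\epsilon,\delta)=\begin{cases}\tilde\Theta\big(SA\,(H^2/\epsilon)^{1/p}\big),&p\le1/2,\\[2pt] \tilde\Theta\big(SA\,H^{2+1/p}/\epsilon^2\big),&1/2\le p\le1,\\[2pt] \tilde\Theta\big(SA\,H^{5-2/p}/\epsilon^{3-1/p}\big),&p\ge1.\end{cases}$$

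*For $f(n)=H\,\mathbf 1\{n<n_0\}$, the best threshold $n_0$ gives $\tilde\Theta(SAH^5/\epsilon^3)$. For $p=1$, the infimum of the $\beta$ with finite sample complexity is $\Theta(H^2L/\epsilon)$.*

The exponent of BEB is thus the only one that reaches the minimax rate. Its original coefficient $\beta=2H^2$ has to be multiplied by order $L/\epsilon$. However it is tuned, the MBIE-EB bonus loses a factor $H$, and the $R_{\max}$ bonus loses a factor $H^2/\epsilon$.

The tuning of BEB uses $\epsilon$. Our last result shows that this cannot be avoided, and gives the price of succeeding at a finer accuracy as well.

**Corollary 5.** *Let $0<\epsilon'\le\epsilon$. If $m_f(\epsilon',\delta)<\infty$, then*

$$m_f(\epsilon,\delta)=\Omega\Big(\frac{SAH^3}{\epsilon^2}\,\min\Big\{\frac{\epsilon}{\epsilon'},\,H\Big\}\Big).$$

*In particular, a bonus with finite sample complexity at every accuracy has $m_f(\epsilon,\delta)=\Omega(SAH^4/\epsilon^2)$ for every $\epsilon\le1$. Under (2), both bounds are attained up to logarithmic factors.*

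By comparison, in episodic MDPs, bonuses that use empirical variances attain the minimax leading term without knowing $\epsilon$ (Dann et al., 2019).

## 4. Proofs of the Main Results

We first outline the ideas. Theorem 1 starts from the two-armed example of Kolter and Ng. We make the two outcomes of the risky arm persistent, as in the lower bound of Lattimore and Hutter (2012). We also let the arm produce an outcome only with probability $\theta$ per trial. After $n$ trials, the noise in one Bellman backup is about $H\sqrt{\theta/n}$, while the arm's advantage per trial is about $\epsilon\theta+\epsilon/H$. The worst choice of $\theta$ for each $n$ traces out $\varphi_\epsilon$.

For Theorem 2, we place about $SA$ worthless pairs behind a gate that opens with probability $q\approx\epsilon/(Hf(n))$. The expected bonus is then just large enough to keep the agent from a reward of order $\epsilon/H$ per step. Trying all these pairs $n$ times takes about $SAn/q$ steps.

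For Theorem 3, we weight each time step by the discounted number of recent mistakes and sum the Bellman errors with these weights.

We generate the process by drawing in advance an i.i.d. sequence of next states for each pair. Sample means, and more generally U-statistics $U_k$ of the first $k$ samples, are reverse martingales (Serfling, 1980, Chapter 5). Doob's inequality therefore gives, for nonnegative convex $\psi$,

$$\Pr\Big(\sup_{k\ge k_0}\psi(U_k)>y\Big)\le E\,\psi(U_{k_0})/y.\tag{3}$$

### 4.1. Proof of Theorem 1

Call a state *$\eta$-sticky with reward $r$* if every action there gives reward $r$ and stays there with probability $1-\eta^2$. Every stay in such a state is almost surely finite. The first lemma says that the bonuses there are used up before the agent leaves.

**Lemma 6.** *Fix $f$ and $\zeta>0$, and let $y$ be $\eta$-sticky with reward $r$. If $1/\eta$ is a large enough integer, then with probability at least $1-\zeta$, we have $\tilde V_t(y)\le Hr+\zeta$ at all times $t$ at which $y$ has been visited and $s_t\ne y$.*

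The second lemma gives the probability of a misleading sample.

**Lemma 7.** *Let $Z_1,\dots,Z_n$ be i.i.d., equal to $+1$ and $-1$ with probability $\theta/2$ each and to $0$ otherwise. Let $k$ be a positive integer with $\lfloor n/k\rfloor\theta\ge1$. With probability at least $64^{-k}$,*

$$\sum_jZ_j\ge\tfrac12\sqrt{kn\theta}\qquad\text{and}\qquad\sum_j|Z_j|\le64n\theta.$$

*Proof (of Theorem 1).* The MDP has decision states $x_1,\dots,x_{S-2}$ and two $\eta$-sticky states $y_+,y_-$, with rewards $1$ and $0$. The agent starts at $x_1$. On leaving a sticky state, it moves to a uniformly random decision state. At $x_i$ there are two kinds of action:

- One *risky* action gives reward $1/2$. It moves to $y_+$ and to $y_-$ with probability $\theta/2$ each, and otherwise stays at $x_i$.
- All other actions are *safe*. They give reward $1/2-2\epsilon/H$ and stay at $x_i$.

By symmetry, always acting riskily has value $H/2$, so $V^\star(x_i)\ge H/2$. Always acting safely has value $H/2-2\epsilon$. Apply Lemma 6 to both sticky states with $\zeta=\min\{\epsilon/H,\delta/4\}$. We work on the resulting event, which fails with probability at most $\delta/2$.

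*When the risky action can be chosen.* Suppose it is chosen at $x_i$ after $n\ge1$ earlier trials. Let $\hat p_+,\hat p_-,\hat p_0$ be the empirical frequencies of $y_+,y_-,x_i$, and suppose $\hat p_-\ge\hat p_+$. Put $Q=\tilde Q_t(x_i,\text{risky})-H/2$.

A safe action gives $\tilde V_t(x_i)\ge\min\{B,\ 1/2-2\epsilon/H+\gamma\tilde V_t(x_i)\}$, so $\tilde V_t(x_i)\ge H/2-2\epsilon$. Since the risky action is greedy,

$$-2\epsilon\le\tilde V_t(x_i)-H/2\le Q.$$

A sticky state with positive empirical frequency has been visited. Hence (1) and Lemma 6 give

$$Q\le f(n)-\gamma(\hat p_--\hat p_+)H/2+\zeta+\gamma\hat p_0Q.$$

Now $1-\gamma\hat p_0\le1/H+\hat p_-+\hat p_+$, and $Q\ge-2\epsilon$. Rearranging, with $\gamma\ge1/2$, we obtain

$$\frac H4(\hat p_--\hat p_+)\le f(n)+\frac{3\epsilon}H+2\epsilon(\hat p_-+\hat p_+).\tag{4}$$

*One violation of (4) traps the agent.* Suppose that for some $i$ and $n$, the first $n$ risky samples at $x_i$ violate (4). Then the risky action at $x_i$ is taken at most $n$ times, so $x_i$ is left only finitely often.

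If risky actions were taken infinitely often, then almost surely some pair at a sticky state would be used infinitely often. The agent would then enter $x_i$ infinitely often, which is impossible. So, almost surely, there is a $T$ for which the following event $E_T$ occurs: the agent takes only safe actions from time $T$ on.

By Lévy's zero-one law, $\Pr(E_T|\mathcal F_t)\to1$ almost surely on $E_T$. Thus $V^{\mathcal A_t}(s_t)\to H/2-2\epsilon$, and all late steps are mistakes. It remains to make a violation of (4) occur with probability at least $2\delta$.

*Part (a).* For the given $n$, set

$$k=\min\{n,\lfloor L/10\rfloor\},\qquad\theta=\min\Big\{1,\frac{kH^2}{2^{22}\epsilon^2n}\Big\},\qquad\rho=H\sqrt{k\theta/n}.$$

We have $\lfloor n/k\rfloor\theta\ge1$. This is immediate if $\theta=1$, and otherwise $\lfloor n/k\rfloor\theta\ge H^2/(2^{23}\epsilon^2)\ge1$. The definition of $\theta$ gives $\epsilon\theta\le2^{-11}\rho$. Since $k\ge\min\{n,L\}/20$,

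$$\rho=\min\Big\{H\sqrt{k/n},\ \frac{kH^2}{2^{11}\epsilon n}\Big\}\ge2^{-16}\varphi_\epsilon(n).$$

Code the outcomes $y_-,y_+,x_i$ as $+1,-1,0$. On the event of Lemma 7, the left side of (4) is at least $\rho/8$. The right side is at most

$$3c_1\varphi_\epsilon(n)+128\epsilon\theta\le3\rho/64+\rho/16<\rho/8.$$

This event has probability at least $64^{-k}\ge e^{-L/2}=\sqrt{\delta/S}$, independently for each $i$. It therefore occurs for some $i$ with probability at least $1-e^{-\sqrt{S\delta}/2}\ge1-e^{-8\delta}\ge2\delta$.

*Part (b).* Take $\theta=1$, and let $n_0\ge3$ be a count from which the assumed bound on $f$ holds. By the law of the iterated logarithm, there is an $N$ with the following property. With probability at least $1/2\ge2\delta$, the samples at $x_1$ satisfy $\hat p_--\hat p_+\ge\sqrt{\log\log n/n}$ for some $n\in[n_0,N]$. Choose $\epsilon\le1$ so that $5\epsilon<\frac H8\sqrt{\log\log n/n}$ throughout $[n_0,N]$. Then (4) is violated at that $n$. □

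We will use the following consequence of part (a) several times. If $m_f(\epsilon,\delta)<\infty$, then

$$f(n)>c_1\min\Big\{\frac H{\sqrt n},\frac{H^2}{\epsilon n}\Big\}-\frac\epsilon H\qquad\text{for all }n\ge1.\tag{5}$$

### 4.2. Proof of Theorem 2

*Proof.* We may assume $m_f(\epsilon,\delta)<\infty$, so (5) holds. Let $\Delta=4\epsilon$. Let $n$ attain $F=\Psi_f(100\Delta/H)=nf(n)$, and put

$$q=\frac{100\Delta}{Hf(n)}\in\Big[\frac{400\epsilon}{H^2},1\Big],\qquad k_0=\lceil40/q\rceil\le H^2/\epsilon.$$

Since $H$ is large, (5) gives $f(k)\ge100\Delta/H$ for all $k\le k_0$. It also gives $F\ge f(1)\ge\Delta$.

*The MDP.* There is a hub $x$, where the agent starts, and there are $K=S-2$ pool states $v_1,\dots,v_K$. There is also an $\eta$-sticky state $y$ with reward $\Delta/H$, which leads to $x$ when it is left. All other rewards are zero.

- At the hub, the action *play* moves to a uniformly random pool state with probability $q$, and otherwise stays at the hub.
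- Every other action at the hub is an *exit* and moves to $y$.
- Every action at a pool state returns to the hub.

Choose $\eta$ so small that $V^\star(x)\ge0.8\Delta$ and Lemma 6 applies with $\zeta=\min\{\Delta,0.1\}$.

Let $j(k)$ be the number of the first $k$ plays that reach the pool. Let $N_i(j)$ be the number of the first $j$ arrivals in the pool that are at $v_i$. Put $J=KAn/20$ and $M=\lfloor J/(10q)\rfloor$. Each of the following events has probability at least $0.9$.

1. $j(k)\ge qk/2$ for all $k\ge k_0$. This follows from (3) applied to $(j(k)/k-q)^2$.
2. $\sum_iN_i(j)(N_i(j)-1)\le10j^2/K$ for all $j$. This follows from (3) applied to the fraction of pairs of arrivals that coincide, a U-statistic with mean $1/K$.
3. $j(M)\le J$. This follows from Markov's inequality.
4. $\tilde V_t(y)\le2\Delta$ whenever the agent is at the hub and has visited $y$. This follows from Lemma 6.

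*The agent rarely exits.* Assume all four events. Suppose the agent is at the hub after $k\le M$ plays. We claim that it does not choose an exit whose current bonus is at most $\Delta$.

Suppose it does. That exit has been tried before, since $f(0)=H$. Its $\tilde Q_t$-value is therefore at most $3\Delta\le H/2$, and

$$\tilde Q_t(x,\text{play})\le\tilde V_t(x)\le3\Delta.$$

Every visited pool state has $\tilde V_t(v_i)\ge\gamma\tilde V_t(x)$. Call $v_i$ *fresh* if it has been visited at most $An$ times. A fresh state has an action with count at most $n$. Whether or not that action has been tried,

$$\tilde V_t(v_i)\ge\min\{H,\ f(n)+\gamma\tilde V_t(x)\}\ge\gamma\tilde V_t(x)+f(n)/2.$$

Write $j=j(k)\le J$. By event 2, at most $10j^2/(KAn)\le j/2$ of the arrivals were at states that are no longer fresh. Substituting in (1) gives

$$\tilde V_t(x)\ge\tilde Q_t(x,\text{play})\ge f(k)+\gamma^2\tilde V_t(x)+\frac{\gamma j}{4k}f(n),$$

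where the last term is absent if $k=0$. Since $(1-\gamma^2)\tilde V_t(x)\le6\Delta/H$, both $f(k)$ and the last term are at most $6\Delta/H$. But if $k<k_0$, then $f(k)\ge100\Delta/H$. If $k\ge k_0$, the last term is at least $\gamma qf(n)/8>6\Delta/H$. This contradiction proves the claim.

A count $\ell$ with $f(\ell)>\Delta$ satisfies $\ell\Delta\le\ell f(\ell)\le F$. So, while the number of plays is at most $M$, each exit is taken at most $F/\Delta+1$ times. There are thus at most $X=2AF/\Delta$ exits in this period. The hub is almost surely visited infinitely often, so the agent makes $M$ plays while having made at most $X$ exits.

*Most of these plays are mistakes.* Let $T_t\in\{0,1,\dots,\infty\}$ be the delay from time $t$ to the next exit. At the hub, $V^{\mathcal A_t}(x)\le\Delta\,E[\gamma^{T_t}|\mathcal F_t]$. As $V^\star(x)\ge0.8\Delta$, a step at the hub is a mistake unless $E[\gamma^{T_t}|\mathcal F_t]>1/2$.

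Call $t$ *early* if $s_t=x$ and at most $X$ exits precede $t$. This is determined by $\mathcal F_t$. On every trajectory,

$$\sum_{t\text{ early}}\gamma^{T_t}\le H(X+1),$$

because each of the first $\lfloor X\rfloor+1$ exits contributes at most $\sum_{i\ge0}\gamma^i=H$. The expected number of early steps that are not mistakes is therefore at most $2H(X+1)$. With probability at least $0.9$, there are at most $20H(X+1)\le80HAF/\Delta$ of them.

With probability at least $1/2$, this bound and events 1–4 all hold. The number of mistakes is then at least

$$M-\frac{80HAF}\Delta\ge\Big(\frac K{20000}-81\Big)\frac{HAF}\Delta,$$

which is $\Omega(SAHF/\epsilon)$ because $S$ is large. □

### 4.3. Proof of Theorem 3

We need three lemmas. The first is a version of the quasi-optimism lemma of Lee and Oh (2025).

**Lemma 8.** *Under the hypothesis of Theorem 3, with probability at least $1-\delta/4$, we have $\tilde V_t\ge V^\star-\epsilon/8$ at all states and times.*

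The second bounds the error of the empirical model. Let $\ell_n=\log(8SA(n+1)^3/\delta)$. Put $r(0)=B$ and $r(n)=(64H^2/\epsilon+16SB)\,\ell_n/n$ for $n\ge1$.

**Lemma 9.** *With probability at least $1-\delta/4$, the following holds for every pair $(s,a)$, every count $n\ge1$, and every function $D$ with values in $[0,2B]$:*

$$(\hat P_{s,a}-P_{s,a})(V^\star+D)\le\frac{\epsilon\,\mathrm{Var}_{s,a}V^\star}{64H^2}+\frac{\mathrm{Var}_{s,a}D}{16B}+r(n).$$

The third concerns weighted sums along the trajectory. Write $P_t$, $\mathrm{Var}_t$ and $n_t$ for the mean, variance and count at $(s_t,a_t)$. Let $\tau$ be a stopping time. Let $I_t\in\{0,1\}$ be $\mathcal F_t$-measurable and zero for $t\ge\tau$, and suppose $Z=\sum_tI_t$ is bounded. Define

$$w_t=\sum_{k\le t}\gamma^{t-k}I_k,\qquad z=E\,Z,\qquad\chi=\Pr(Z>0),\qquad\langle Y\rangle=E\sum_{t<\tau}w_tY_t.$$

Note that $w_t\le H\,\mathbf 1\{Z>0\}$ and $\langle1\rangle\le Hz$. Part (ii) below is a weighted form of the total-variance argument (Sobel, 1982; Lattimore & Hutter, 2012). Applying such a bound to the estimation error itself follows Zhang, Ji and Du (2021).

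**Lemma 10.** *Let $W_t$ be $\mathcal F_t$-measurable functions on states, with $|W_t|\le b$ for all $t$ and $W_t\ge0$ for $t<\tau$. Let $d_t\ge\|W_{t+1}-W_t\|_\infty$.*

*(i) $\langle\gamma P_tW_t-W_t(s_t)\rangle\le Hb\chi+\langle d\rangle$.*

*(ii) If $y_t\ge0$ and $W_t(s_t)-\gamma P_tW_t\le y_t$ for $t<\tau$, then $\langle\mathrm{Var}_tW_t\rangle\le4b\langle y+d\rangle+2Hb^2\chi$.*

*(iii) For any function $h\ge0$ and any $u>0$, $\langle h(n_t)\rangle\le uHz+SAH\chi\sum_{n\ge0}(h(n)-u)^+$.*

*Proof (of Theorem 3).* Let $\tau$ be the first time at which the current estimates violate the conclusion of Lemma 8 or Lemma 9. Then $\Pr(\tau<\infty)\le\delta/2$. Let $N$ be the number of mistakes before $\tau$. Fix integers $M\ge1$ and $j\ge0$. Let $I_t$ indicate that $t<\tau$ and that $t$ is one of the mistakes numbered $jM+1,\dots,(j+1)M$.

Put $g_t=V^\star(s_t)-R(s_t,a_t)-\gamma P_tV^\star\ge0$. Telescoping gives

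$$V^\star(s_t)-V^{\mathcal A_t}(s_t)=E\Big[\sum_{k\ge0}\gamma^kg_{t+k}\,\Big|\,\mathcal F_t\Big].$$

Hence $\epsilon z\le E\sum_tw_tg_t$. For $t\ge\tau$ we have $w_t=\gamma^{t-\tau}w_\tau$, and the displayed quantity at time $\tau$ is at most $H$. So

$$\epsilon z\le\langle g\rangle+H^2\chi.\tag{6}$$

Let $D_t=\tilde V_t-V^\star+\epsilon/8$. Then $|D_t|\le2B$ always, and $D_t\ge0$ before $\tau$. Each step changes (1) at only one pair, so contraction gives

$$\|D_{t+1}-D_t\|_\infty\le d(n_t),\qquad d(n)=H\Big(f(n)-f(n+1)+\frac B{n+1}\Big).$$

Inside angle brackets, $f$, $r$ and $d$ are evaluated at $n_t$.

For $t<\tau$, the inequality $\tilde V_t(s_t)\le\tilde Q_t(s_t,a_t)$ and Lemma 9 give

$$g_t+D_t(s_t)-\gamma P_tD_t\le e_t,\tag{7}$$

where

$$e_t=f(n_t)+r(n_t)+\frac\epsilon{8H}+\frac{\epsilon\,\mathrm{Var}_tV^\star}{64H^2}+\frac{\mathrm{Var}_tD_t}{16B}.$$

When $n_t=0$, we use $r(0)=B$ in place of Lemma 9. Combining (6), (7) and Lemma 10(i),

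$$\epsilon z\le\langle e\rangle+\langle d\rangle+3HB\chi.\tag{8}$$

We now apply Lemma 10(ii) twice. For $W_t=H-V^\star$ we may take $y_t=1$ and $d_t=0$. For $W_t=D_t$ we may take $y_t=e_t$, by (7). This gives

$$\langle\mathrm{Var}_tV^\star\rangle\le4H^2z+2H^3\chi,\qquad\langle\mathrm{Var}_tD_t\rangle\le8B\langle e+d\rangle+8HB^2\chi.$$

Substitute these in the definition of $e_t$. The finite quantity $\langle e\rangle$ then appears on the right with coefficient $1/2$, and solving for it gives

$$\langle e\rangle\le\tfrac38\epsilon z+2\langle f+r\rangle+\langle d\rangle+2HB\chi.$$

Insert this in (8), and apply Lemma 10(iii) to each of $f,r,d$ with $u=\epsilon/(16H)$. We obtain

$$\tfrac14\epsilon z\le\chi\Big(5HB+2SAH\sum_{h\in\{f,r,d\}}\ \sum_{n\ge0}(h(n)-u)^+\Big).$$

Write $\Psi=\Psi_f(u)$. The hypothesis at $n=\lceil H^2/\epsilon^2\rceil$ gives $f(n)\ge\epsilon$, so $\Psi\ge H^2/\epsilon$. We bound the three sums in turn.

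- If $n\ge1$ and $f(n)>u$, then $f(n)\le\Psi/n$ and $n\le\Psi/u$. The sum for $f$ is thus $\tilde O(\Psi)$.
- The sum for $r$ is a truncated harmonic sum of size $\tilde O(H^2/\epsilon+SB)$.
- The differences $f(n)-f(n+1)$ add up to $H$, so the sum for $d$ is $\tilde O(HB)$.

Therefore $z\le\Gamma\chi$, where $\Gamma=\tilde O\big(\frac{SAH}\epsilon[\Psi+(S+H)B]\big)$ does not depend on $M$ or $j$.

Take $M=\lceil2\Gamma\rceil$. Then

$$M\Pr(N\ge(j+1)M)\le z\le\Gamma\Pr(N\ge jM),$$

so $\Pr(N\ge jM)\le2^{-j}$. The choice $j=\lceil\log_2(2/\delta)\rceil$ proves the bound. Finally, (2) implies $(S+H)B\le H^2/\epsilon\le\Psi$. □

### 4.4. Proofs of the Corollaries

*Proof (of Corollary 4).* Put $n_1=H^2/\epsilon^2$, $n_2=H^3/\epsilon^2$, and

$$\beta_p=\max\{H,\ \epsilon n_1^p,\ (\epsilon/H)n_2^p\}.$$

The maximum is the first term for $p\le1/2$, the second for $1/2\le p\le1$, and the third for $p\ge1$.

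Suppose the sample complexity is finite. Applying (5) at the counts $1$, $\lfloor n_1\rfloor$ and $\lfloor c_1n_2/2\rfloor$ shows that $f$ is at least $c_1H/2$, $c_1\epsilon/2$ and $\epsilon/H$ there, respectively. Hence $\beta=\Omega(\beta_p)$.

Conversely, the hypothesis of Theorem 3 holds automatically for $n\ge512Ln_2$. For smaller $n$, we have $\varphi^+_\epsilon(n)\le L_n\min\{H/\sqrt n,H^2/(\epsilon n)\}$. The product of this minimum with $n^p$ is a power of $n$ on each side of $n_1$. On $[1,512Ln_2]$ it is therefore largest at $n_1$ or at an endpoint, where it is $\tilde O(\beta_p)$. So some $\beta=\tilde O(\beta_p)$ satisfies the hypothesis.

Now let $u=\Theta(\epsilon/H)$, and let $\beta$ be any coefficient allowed by (5). For $p\le1$, the product $nf(n)$ is nondecreasing, and $\Psi_f(u)=\Theta(u(\beta/u)^{1/p})$. For $p\ge1$, the product peaks where the cap stops binding, and $\Psi_f(u)=\Theta(H(\beta/H)^{1/p})$. Both expressions increase with $\beta$. Substituting the two bounds on $\beta$ in Theorems 2 and 3 gives the three rates.

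For the threshold bonus, the same arguments show that $n_0=\Omega(n_2)$ is necessary and that $n_0=\lceil512Ln_2\rceil$ suffices. Here $\Psi_f(u)=H(n_0-1)$, which gives $\tilde\Theta(SAH^5/\epsilon^3)$.

For $p=1$, Theorem 1(a) at $n=\lfloor H^2L/\epsilon^2\rfloor$ forces $f(n)\ge c_1\epsilon/2$, so $\beta=\Omega(H^2L/\epsilon)$. Theorem 3 applies to $\beta=512H^2L/\epsilon$. □

*Proof (of Corollary 5).* Let $\sigma=\max\{\epsilon',800\epsilon/(c_1H)\}\le1$ and $n=\lfloor H^2/\sigma^2\rfloor$. Inequality (5) at accuracy $\epsilon'$ gives

$$f(n)>c_1\sigma-\epsilon'/H\ge c_1\sigma/2\ge400\epsilon/H.$$

Thus $\Psi_f(400\epsilon/H)=\Omega(H^2/\sigma)$, and Theorem 2 gives the lower bound.

For tightness, take $f=\min\{H,512\varphi^+_{\epsilon'}\}$. To cover all accuracies at once, take $\epsilon'=0$, which means omitting the last term of $\varphi^+_{\epsilon'}$. This bonus satisfies the hypothesis of Theorem 3 at every positive accuracy in $[\epsilon',1]$. Whenever $f(n)\ge\epsilon/(16H)$, we have $n=\tilde O(H^4/\epsilon^2)$ and

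$$nf(n)\le\min\Big\{\frac{512H^2L}{\epsilon'},\ \frac{512^2H^2L_n}{f(n)}\Big\}=\tilde O\Big(\min\Big\{\frac{H^2}{\epsilon'},\frac{H^3}\epsilon\Big\}\Big).$$

Theorem 3 now gives the matching upper bound. □

## 5. Conclusion

For the count-based bonuses and parameter ranges studied here, two quantities describe PAC-MDP performance. The bonus must stay above $\varphi_\epsilon$, up to a constant, until that curve reaches order $\epsilon/H$. Its cost is then set by the largest value of $nf(n)$ before the bonus itself reaches that level. When the accuracy is known, the $1/n$ rate proposed for near-Bayesian exploration is the best power law. When it is not, the slower decay identified by Kolter and Ng is necessary, and it costs a factor of $H$.

Several questions remain. We do not decide whether bonuses between the thresholds of Theorems 1 and 3 have finite sample complexity. Outside the range (2), our upper bound has a term quadratic in $S$ that the lower bound does not match. Finally, our constructions use fixed functions of the count, and we do not know whether a bonus that also depends on the elapsed time can avoid the loss in Corollary 5.

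## A. Technical Proofs

### A.1. Proof of Lemma 6

*Proof.* By (3), with probability at least $1-A\eta$, the empirical frequency of leaving $y$ is at most $\eta$ for every action and every count. On this event, $|\hat P_{y,a}\tilde V_t-\tilde V_t(y)|\le\eta B$ for all $a$ and $t$.

Consider the step at which the agent first leaves $y$. The action used has then been tried at least $1/\eta-1$ times before, or its frequency of leaving would exceed $\eta$. This action was greedy, so every action at $y$ had bonus at most $f(1/\eta-1)+2\eta B$. Bonuses never increase. At all later times, therefore,

$$\tilde V_t(y)\le r+f(1/\eta-1)+3\eta B+\gamma\tilde V_t(y).$$

So $\tilde V_t(y)\le Hr+H(f(1/\eta-1)+3\eta B)$. Both the last term and $A\eta$ tend to zero with $\eta$. □

### A.2. Proof of Lemma 7

*Proof.* Split the samples into $k$ blocks, each of length at least $\lfloor n/k\rfloor\ge n/(2k)$. Consider a block of length $m$ with sum $X$, and let $v=m\theta\ge1$. Then $EX^2=v$ and $EX^4\le v+3v^2\le4v^2$.

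The Paley–Zygmund inequality gives $\Pr(X^2\ge v/2)\ge1/16$. By symmetry, $\Pr(X\ge\sqrt{v/2})\ge1/32$. By Markov's inequality, the sum of $|Z_j|$ over the block exceeds $64v$ with probability at most $1/64$.

So with probability at least $1/64$, the block has $X\ge\sqrt{n\theta/(4k)}$ and absolute sum at most $64m\theta$. The blocks are independent, and adding over them proves the lemma. □

### A.3. Proof of Lemma 8

*Proof.* Let $X_1,X_2,\dots$ be i.i.d. with mean zero and $\lambda X_1\le1$, where $\lambda>0$. Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp(\lambda\sum_{j\le n}X_j-n\lambda^2\mathrm{Var}X_1)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\ell}$,

$$\frac1n\sum_{j\le n}X_j\le\lambda\,\mathrm{Var}X_1+\frac\ell{\lambda n}\qquad\text{for all }n\ge1.\tag{9}$$

Let $\kappa=\epsilon/(16H^2)$ and $G(v)=v-\kappa v(2H-v)$. On $[0,H]$, the function $G$ is convex, increasing and $1$-Lipschitz, with $G(0)=0$ and $v-\epsilon/16\le G(v)\le v$. Put $U=G(V^\star)$.

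Fix a state $s$ and an optimal action $a$, and drop the subscripts $s,a$. Since $G$ is $1$-Lipschitz, $\mathrm{Var}\,U\le\mathrm{Var}\,V^\star\le H^2$. Apply (9) to the samples of $PU-U(s')$ with the following parameters:

- $\lambda=\kappa$ and $\ell=L+\log8$;
- for each $i\ge0$, $\lambda=2^{-i}/H$ and $\ell=L+\log(16(i+1)^2)$.

The total failure probability, over all states, is at most $\delta/4$.

The first choice gives $(P-\hat P)U\le\kappa\,\mathrm{Var}\,V^\star+32H^2L/(\epsilon n)$. If $n\ge L_n$, choose $i$ with $\frac12\sqrt{L_n/n}<2^{-i}\le\sqrt{L_n/n}$. Then $2^i\le\sqrt n$, so $i+1\le\log(3n)$ and $\ell\le2L_n$. This choice gives $(P-\hat P)U\le5H\sqrt{L_n/n}$. Also, $(P-\hat P)U\le H$ always. Together, these bounds and the hypothesis on $f$ give

$$(P-\hat P)U-\kappa\,\mathrm{Var}\,V^\star\le\min\{H,32\varphi^+_\epsilon(n)\}\le f(n)+\frac\epsilon{16H}.$$

The outer inequality also holds for $n=0$.

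As $G$ is quadratic, $PU-\kappa\,\mathrm{Var}\,V^\star=G(PV^\star)$. The properties of $G$ give

$$U(s)=G(R+\gamma PV^\star)\le R+G(\gamma PV^\star)\le R+\gamma G(PV^\star).$$

It follows that

$$R+f(n)+\gamma\hat PU\ge U(s)-\frac\epsilon{16H}.$$

Let $\mu=\max_s(U(s)-\tilde V_t(s))$, and suppose $\mu>0$. At a maximizing state, $\tilde V_t(s)<B$, so

$$\tilde V_t(s)\ge\tilde Q_t(s,a)\ge U(s)-\frac\epsilon{16H}-\gamma\mu.$$

Thus $\mu\le\epsilon/16$, and $\tilde V_t\ge U-\epsilon/16\ge V^\star-\epsilon/8$. □

### A.4. Proof of Lemma 9

*Proof.* Apply (9) to the samples of $V^\star(s')-PV^\star$, with $\lambda=\epsilon/(64H^2)$ and $\ell=\log(8SA/\delta)$. With probability at least $1-\delta/8$, for all pairs and counts,

$$(\hat P-P)V^\star\le\frac{\epsilon\,\mathrm{Var}\,V^\star}{64H^2}+\frac{64H^2\ell_n}{\epsilon n}.$$

For $n$ samples, the method of types gives $\Pr(\mathrm{KL}(\hat P\|P)>y)\le(n+1)^Se^{-ny}$ (Cover & Thomas, 2006, Theorem 11.2.1). By a union bound, with probability at least $1-\delta/8$, we have $\mathrm{KL}(\hat P\|P)\le S\ell_n/n$ for all pairs and counts.

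On this event, take $\lambda=1/(16B)$. For every $D$ with values in $[0,2B]$, the variational formula for relative entropy gives

$$\lambda(\hat P-P)D\le\mathrm{KL}(\hat P\|P)+\log Pe^{\lambda(D-PD)}\le\frac{S\ell_n}n+\lambda^2\mathrm{Var}\,D.$$

Divide by $\lambda$ and add the two bounds. □

### A.5. Proof of Lemma 10

*Proof.* (i) The weight $w_t$, the function $W_t$ and the event $\{t<\tau\}$ are $\mathcal F_t$-measurable. Hence

$$\langle\gamma P_tW_t\rangle=\langle\gamma W_t(s_{t+1})\rangle\le\langle\gamma W_{t+1}(s_{t+1})\rangle+\langle d\rangle.$$

Set $w_0=0$, so that $w_t-\gamma w_{t-1}=I_t$. Since $\sum_tw_t=HZ$ is bounded, we may rearrange to get

$$\sum_{t<\tau}w_t\big(\gamma W_{t+1}(s_{t+1})-W_t(s_t)\big)=\gamma w_{\tau-1}W_\tau(s_\tau)\mathbf 1\{\tau<\infty\}-\sum_tI_tW_t(s_t).$$

The right side is at most $Hb\,\mathbf 1\{Z>0\}$. Taking expectations proves (i).

(ii) For $t<\tau$,

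$$\gamma\,\mathrm{Var}_tW_t\le\big[\gamma P_tW_t^2-W_t(s_t)^2\big]+\big[W_t(s_t)^2-(\gamma P_tW_t)^2\big].$$

The second bracket is at most $2by_t$. Part (i), applied to $W_t^2$, bounds the weighted sum of the first bracket by $Hb^2\chi+2b\langle d\rangle$. The claim follows because $\gamma\ge1/2$.

(iii) We have $h(n)\le u+(h(n)-u)^+$. The constant $u$ contributes at most $uHz$. Each of the $SA$ pairs is used at most once at each count, with weight at most $H\,\mathbf 1\{Z>0\}$. This bounds the remaining term. □
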